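# Optimal Transport Signed-Ranks Dominate Componentwise and Projection Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorems of Hodges and Lehmann (1956) and Chernoff and Savage (1958) bound the efficiency of signed-rank tests relative to the $t$-test. Huang and Sen (2023) used optimal transport to build an exactly distribution-free multivariate signed-rank test, and gave analogous bounds relative to Hotelling's $T^2$ for three special families of distributions. We prove bounds relative to stronger competitors, the univariate rank tests themselves, without restriction to those families and without moment assumptions. Under sign symmetry, with log-concave reference marginals, their test is at least as efficient as the componentwise signed-rank test, with equality only under independence. Under general symmetry, a self-standardized Gaussian version remains exactly distribution-free. Its noncentrality is at least that of the normal scores test on the best one-dimensional projection, chosen with knowledge of both the density and the shift. We also obtain power bounds for the original test when the Fisher information is infinite. The main tool is a sharp inequality for the Hessian of a transport potential.

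## 1 Introduction

Rank tests owe much of their reputation to two efficiency bounds. Against location shifts, the Wilcoxon test has asymptotic relative efficiency (ARE) at least $108/125$ with respect to the $t$-test [12], and the normal scores test has ARE at least $1$ [5]. Neither bound requires a model for the shape of the distribution.

In $\mathbb R^p$, fix a compact group $\mathcal G$ of orthogonal matrices and consider the hypothesis of $\mathcal G$-symmetry,
$$\mathrm H_0:\ X\overset d=QX\quad\text{for all }Q\in\mathcal G.$$
The group $\{\pm I\}$ gives central symmetry, the diagonal orthogonal matrices give sign symmetry, and $\mathrm O(p)$ gives spherical symmetry.

Huang and Sen [13] introduced the generalized Wilcoxon signed-rank (GWSR) test of $\mathrm H_0$, which is based on optimal transport (OT) and is exactly distribution-free. Their main efficiency results, Theorems 3.5–3.7, compare it with Hotelling's $T^2$. With a Gaussian effective reference distribution (ERD), they give ARE $\ge1$ for independent components, for rotations of independent components, and for elliptical laws. With the uniform ERD on the cube, they give ARE $\ge108/125$ for independent components.

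Hotelling's test is a weak benchmark, because a little contamination destroys its power. A statistician concerned about this would instead apply classical rank tests to the coordinates, or to a well-chosen linear combination of them. We ask whether OT signed-ranks can lose efficiency relative to those procedures. Our results are as follows.

1. **Projection inequality** (Theorem 2.1). The mean Hessian of the transport potential dominates the classical rank efficacy of a one-dimensional projection. This holds for every density.

2. **Sign symmetry** (Theorem 3.1). The GWSR test has ARE $\ge1$ relative to the componentwise signed-rank test with the same scores. For given marginals, independence is exactly the least favourable case. The bounds $108/125$ and $1$ against Hotelling's test follow.

3. **General symmetry** (Theorem 3.2). After a data-driven linear standardization that preserves exact distribution-freeness, the Gaussian GWSR test has noncentrality at least
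$$\lambda_*(\xi)=\sup_{v\ne0}\,(v^\top\xi)^2\,\mathcal E(v)^2$$
against the shift $\xi/\sqrt n$. Here $\mathcal E(v)$ is the normal scores efficacy of $v^\top X$. The result covers every $\mathcal G$-symmetric density with finite Fisher information. If the covariance $\Sigma$ exists, the single choice $v=\Sigma^{-1}\xi$ already gives at least Hotelling's noncentrality $\xi^\top\Sigma^{-1}\xi$.

4. **Non-smooth densities** (Theorem 3.3). When $\mathcal G$ contains the sign changes, the lower bound in item 2 holds for every almost everywhere continuous $\mathcal G$-symmetric density. The alternatives need not be contiguous.

5. **Necessity** (Proposition 3.1). Among differentiable reference marginals, item 2 characterizes the log-concave ones. Item 3 fails without the standardization, even for data with identity covariance.

### 1.1 Literature Review

**Comparisons with Gaussian procedures.** Hallin and Paindaveine [11] proved both classical bounds for pseudo-Mahalanobis ranks under elliptical symmetry. For OT ranks [10], bounds over the three families above originate in the two-sample work of Deb, Bhattacharya and Sen [7]. The review [14] notes the absence of results for general location models. More recently, Ding, Jiang, Li and Xue [8] obtained a distribution-uniform efficiency bound of 84% for OT rank regression relative to least squares, using the uniform reference on a ball.

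**Comparisons with coordinatewise procedures.** Componentwise rank tests are studied in [1, 17]. Gains of OT methods over coordinatewise methods are computed in [8] for several radial laws. We know of no earlier general dominance theorem for OT ranks against rank competitors.

**Related techniques.** Our starting point is the elementary approach of Gastwirth and Wolff [9] to the Chernoff–Savage bound. We combine it with the concavity of the isoperimetric profile of a log-concave law [2]. Related convexity properties of rank efficacies occur in the minimax theory of R-estimators [6].

Standardizing by a fixed-point equation before testing is familiar from Randles [18]. Kipp and Milman [15] use, for a different purpose, a linear position defined through the Hessian of a Gaussian transport potential. Estimating the slope of a rank statistic by perturbing the data is classical; see [4].

### 1.2 Organization of the Paper

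Section 2 sets up the notation and states the projection inequality. Section 3 contains the efficiency results. Appendix A lists the standard facts we use, and Appendix B gives the proofs.

## 2 Signed-Ranks and a Projection Inequality

### 2.1 Preliminaries

Let $S$ be uniform (Haar) on $\mathcal G$, and write $\mathbb E_S$ for averaging over $S$. Fix reference vectors $h_1,\dots,h_n\in\mathbb R^p$, which may depend on $n$. Let $\rho_n$ be the law of $Sh_J$, where $J$ is uniform on $\{1,\dots,n\}$ and independent of $S$.

Let $r$ be a symmetric density on $\mathbb R$ that is continuous and positive on an open interval and zero outside it. Denote its distribution function by $R$ and its variance by $\sigma_r^2<\infty$. The ERD $\rho$ is the law of $p$ independent coordinates with density $r$. The *Gaussian ERD* is $N(0,I)$ and the *uniform ERD* is $\mathrm{Uniform}(-1,1)^p$.

The following assumption is in force throughout.

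**Assumption 2.1.** $\mathbb ES=0$, $\rho_n\to\rho$ weakly, and $n^{-1}\sum_j\|h_j\|^2\to p\sigma_r^2$.

For $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, the signed-ranks $U_1(x),\dots,U_n(x)$ of [13] maximize
$$\sum_{i=1}^n x_i^\top u_i\quad\text{over}\quad u_i=Q_ih_{\sigma(i)},\quad Q_i\in\mathcal G,\quad\sigma\text{ a permutation}.\tag{2.1}$$
The maximum is a convex function of $x$. The maximizer is unique wherever that function is differentiable, hence for a.e. $x$. At points of uniqueness, (2.1) gives
$$U_i(Q_1x_1,\dots,Q_nx_n)=Q_iU_i(x),\qquad \sum_i\big(U_i(x)-U_i(\tilde x)\big)^\top(x_i-\tilde x_i)\ge0.\tag{2.2}$$

Put $W_n(x)=n^{-1/2}\sum_iU_i(x)$. Linear maps and translations act on a sample point by point.

For an i.i.d. sample $\mathbf X=(X_1,\dots,X_n)$ with a density, the GWSR test rejects for large $\|W_n(\mathbf X)\|^2/\sigma_r^2$. The critical value may be the exact null quantile or its limit $c_\alpha$, the upper $\alpha$-quantile of $\chi^2_p$. Let $\Pi(\lambda)$ be the probability that a $\chi_p^2$ variable with noncentrality $\lambda$ exceeds $c_\alpha$, and set $\Pi(\infty)=1$.

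We study the alternatives
$$X_1,\dots,X_n\ \text{ i.i.d. with density }f(\cdot-\xi/\sqrt n),\qquad f\ \mathcal G\text{-symmetric}.\tag{2.3}$$
The letter $X$ denotes a vector with density $f$. *Finite Fisher information* means $\sqrt f\in H^1(\mathbb R^p)$, which is quadratic mean differentiability of the location model. In that case we write $s=-\nabla f/f$. For two tests with noncentral $\chi^2_p$ limits, the ARE is the ratio of their noncentralities.

### 2.2 Univariate Efficacy

Put $\kappa(t)=r(R^{-1}(t))$ for $0<t<1$, and $\kappa(0)=\kappa(1)=0$. If $r$ is log-concave, then $\kappa$ is concave, because $\kappa'=(r'/r)\circ R^{-1}$.

**Definition 2.1** (Efficacy). For a real variable $V$ with density $f_V$ and distribution function $F_V$, let
$$\mathcal E(V)=\int_{\{0<F_V<1\}}\frac{f_V(x)^2}{\kappa(F_V(x))}\,dx\in(0,\infty].$$
For $v\neq0$ write $\mathcal E(v)=\mathcal E(v^\top X)$. Let $\mathcal E_j=\mathcal E(e_j)$, where $e_j$ is the $j$th coordinate vector.

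Note that $\mathcal E(cv)=\mathcal E(v)/|c|$. If $V$ is symmetric with finite Fisher information, the classical signed-rank statistic with scores $R^{-1}$ has limit $N(\theta\,\mathcal E(V),\sigma_r^2)$ under the shift $\theta/\sqrt n$.

The classical bounds say that, for every density with finite variance,
$$\frac{\operatorname{Var}(V)\,\mathcal E(V)^2}{\sigma_r^2}\ \ge\ \begin{cases}108/125,& r\text{ uniform},\\ 1,& r\text{ Gaussian}.\end{cases}\tag{2.4}$$
The first is in [12]. The second follows from Cauchy–Schwarz, since
$$\frac1{\mathcal E(V)}\le\int\kappa(F_V)\,dx=\operatorname{Cov}\big(V,R^{-1}(F_V(V))\big)\le\operatorname{Var}(V)^{1/2}.$$
In particular, the second bound is strict unless $V$ is normal.

### 2.3 The Population Map

Let $T=\nabla\psi$ be the gradient of a convex function that pushes the law of $X$ to $\rho$. Under $\mathrm H_0$ this is the population signed-rank map of [13]. Let $H$ be the almost everywhere defined Hessian of $\psi$ (see Appendix A). The next result is proved in Appendix B.1.

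**Theorem 2.1** (Projection inequality). *Let $f$ be any density on $\mathbb R^p$ and let $r$ be log-concave. Let $u$ be a coordinate vector, or any unit vector if the ERD is Gaussian. Then, with $0\cdot\infty=0$,*
$$\mathbb E[\xi^\top H(X)\xi]\ \ge\ (u^\top\xi)^2\,\mathcal E(u)\qquad\text{for all }\xi\in\mathbb R^p.$$
*If $\mathbb E[u^\top H(X)u]=\mathcal E(u)<\infty$, then $u^\top X$ is independent of $X-uu^\top X$.*

The following proposition, proved in Appendix B.2, links this inequality to power. Its convergence statement is Theorem 3.4 of [13], which we recover from a more general lemma needed later.

**Proposition 2.1** (Local limit). *Let $f$ be $\mathcal G$-symmetric with finite Fisher information, and put $A=\mathbb E[T(X)s(X)^\top]$. Under (2.3), $W_n(\mathbf X)\overset d\to N(A\xi,\sigma_r^2I)$. Moreover, $A$ is symmetric and $A\succeq\mathbb EH(X)$.*

## 3 Efficiency of the GWSR Test

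### 3.1 Sign Symmetry

The componentwise test sums the squares of the $p$ univariate signed-rank statistics. Under sign symmetry these statistics are uncorrelated, so its noncentrality is $\sigma_r^{-2}\sum_j\xi_j^2\mathcal E_j^2$ [1, 17]. The next two results are proved in Appendix B.3.

**Theorem 3.1** (Independence is least favourable). *Let $r$ be log-concave. In (2.3), suppose that $f$ is sign symmetric and has finite Fisher information. Then $A=\operatorname{diag}(a_1,\dots,a_p)$ with $a_j\ge\mathcal E_j$. Equality holds if and only if the $j$th coordinate of $X$ is independent of the vector of the other coordinates. In particular, for every $\xi\ne0$,*
$$\mathrm{ARE}(\text{GWSR},\text{componentwise};\xi)=\frac{\sum_j\xi_j^2a_j^2}{\sum_j\xi_j^2\mathcal E_j^2}\ \ge\ 1.$$

**Corollary 3.1** (Comparison with Hotelling's test). *Suppose also that $X$ has a finite covariance. The ARE of the GWSR test relative to Hotelling's test is at least $108/125$ for the uniform ERD, and at least $1$ for the Gaussian ERD. For the Gaussian ERD it suffices that $f$ be sign symmetric in some orthonormal basis.*

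**Remark 3.1** (Relation to earlier bounds). When $-I\in\mathcal G$, all three families in Theorems 3.5–3.7 of [13] are sign symmetric in some orthonormal basis. The proof given there for elliptical laws takes $T$ to be a radial rescaling of $\Sigma^{-1/2}x$, which in general is not a gradient. Corollary 3.1 yields the Gaussian bound without that formula. We do not treat the spherical uniform ERD.

### 3.2 General Symmetry

In this subsection the ERD is Gaussian. When $v^\top X$ is symmetric, as it always is if $-I\in\mathcal G$, the normal scores test applied to $v^\top X_1,\dots,v^\top X_n$ has noncentrality $(v^\top\xi)^2\mathcal E(v)^2$. An oracle who knows $f$ and $\xi$ can therefore approach
$$\lambda_*(\xi)=\sup_{v\ne0}\,(v^\top\xi)^2\mathcal E(v)^2.$$

To match the oracle, we transform the data so that the matrix $A$ of the transformed vector is the identity. Let $\mathcal P$ be the set of symmetric positive definite matrices that commute with $\mathcal G$. Choose finite sets $\mathcal L_1\subset\mathcal L_2\subset\cdots\subset\mathcal P$ with dense union, and positive numbers $\delta_n\to0$, such that
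$$\log(2|\mathcal L_n|)=o(n\delta_n^2).$$
For example, $|\mathcal L_n|\le n$ and $\delta_n=n^{-1/4}$ will do. Matrix norms are operator norms.

**Definition 3.1** (Self-standardized GWSR statistic).

1. Draw $\Gamma_1,\dots,\Gamma_n$ i.i.d. uniform on $\mathcal G$, independently of the data, and put $Y_i=\Gamma_iX_i$. Let $\hat m$ be the $\lceil n/2\rceil$th smallest of the $\|Y_i\|$.
2. For $L\in\mathcal L_n$, let $\hat C_n(L)$ be the matrix whose $j$th column is $W_n\big(L(\mathbf Y+\delta_ne_j)\big)/(\sqrt n\,\delta_n)$.
3. Let $\hat L$ minimize $\|\hat C_n(L)-L\|$ over those $L\in\mathcal L_n$ with $L\succeq(4\hat m)^{-1}I$. Break ties by a fixed order, and take $\hat L=I$ if there is no such $L$.
4. Put $W_n^*=W_n(\hat L\mathbf X)$.

The test rejects for large $\|W_n^*\|^2$, with the critical value of the GWSR test. The following theorem is proved in Appendix B.4.

**Theorem 3.2** (Dominance over every projection).

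1. *Under $\mathrm H_0$, for every $n$ and every density, $W_n^*\overset d=n^{-1/2}\sum_jS_jh_j$ with $S_j$ i.i.d. uniform on $\mathcal G$.*

*Now let $f$ be any $\mathcal G$-symmetric density with finite Fisher information, and assume (2.3).*

2. *The power of the test satisfies $\liminf_n\mathbb P(\text{reject})\ge\Pi(\lambda_*(\xi))$.*

3. *For every $v\ne0$, let $\hat e(v)=1/\|\hat L^{-1}v\|$ and $Z_n(v)=\hat e(v)\,v^\top\hat L^{-1}W_n^*$. The conditional law of $Z_n(v)-\hat e(v)\,v^\top\xi$ given $\mathbf Y$ converges in probability to $N(0,1)$, and*
$$\hat e(v)\ge\mathcal E(v)-o_P(1).$$

4. *If $X$ has a finite covariance $\Sigma$ and $\xi\ne0$, then $\lambda_*(\xi)\ge\xi^\top\Sigma^{-1}\xi$. The inequality is strict unless $\xi^\top\Sigma^{-1}X$ is normal.*

Part 2 compares noncentralities: the omnibus test has $p$ degrees of freedom, whereas the oracle's has one. Part 3 compares tests with equal degrees of freedom. For every $v$ and $\xi$, the two-sided test based on $Z_n(v)$ is asymptotically at least as powerful as the normal scores test on that projection.

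**Remark 3.2** (Scope of the construction). If $\mathcal G$ acts irreducibly, as $\mathrm O(p)$ does, then $\mathcal P$ consists of multiples of $I$. In that case $W_n^*=W_n(\mathbf X)$, and the theorem applies to the original test. In general the procedure solves $p|\mathcal L_n|+1$ assignment problems. It estimates neither moments nor a density. The power guarantees are asymptotic, and we do not study how best to choose $\mathcal L_n$ in small samples.

### 3.3 Non-smooth Densities

Finite Fisher information excludes uniform densities. It also excludes the parabolic density that attains $108/125$ in (2.4). For the original test, the monotonicity in (2.2) allows us to drop this assumption; see Appendix B.5 for the proof.

**Theorem 3.3** (Power bounds without contiguity). *In (2.3), suppose that $f$ has either finite Fisher information or a lower semicontinuous version. The latter holds whenever $f$ is continuous almost everywhere. Let $\beta_n$ be the power of the GWSR test.*

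1. *If $\mathcal G$ contains all sign changes and $r$ is log-concave, then*
$$\liminf_n\beta_n\ge\Pi\Big(\sigma_r^{-2}\sum_j\xi_j^2\mathcal E_j^2\Big).$$

2. *If the ERD is Gaussian and $\xi\neq0$, then for any $\mathcal G$,*
$$\liminf_n\beta_n\ge\Pi\big(\|\xi\|^2\,\mathcal E(\xi/\|\xi\|)^2\big).$$

In part 1 the covariance $\Sigma$, if it exists, is diagonal. By (2.4), the argument of $\Pi$ is then at least $\frac{108}{125}\xi^\top\Sigma^{-1}\xi$ for the uniform ERD, and at least $\xi^\top\Sigma^{-1}\xi$ for the Gaussian ERD.

### 3.4 Necessity of the Assumptions

Neither the log-concavity in Theorem 3.1 nor the standardization in Theorem 3.2 can be omitted. The examples are constructed in Appendix B.6.

**Proposition 3.1.** *Let $p=2$.*

1. *Suppose that $r$ is differentiable where it is positive, but is not log-concave. Then some sign symmetric density with finite Fisher information has $a_1<\mathcal E_1$.*

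2. *Let $\mathcal G=\{\pm I\}$ and let the ERD be Gaussian. For every $\varepsilon>0$ there are a centrally symmetric density, with finite Fisher information and covariance $I$, and a vector $\xi$ such that $\|A\xi\|^2<\varepsilon\lambda_*(\xi)$.*

## A Some Standard Facts

**(F1) Monotone transport** [16]. If $X$ has a density, there is an a.s. unique gradient $T$ of a convex function with $T(X)\sim\rho$. The law of $(X,T(X))$ is the only coupling of its marginals with cyclically monotone support, and this support property is preserved by weak limits. Hence, if couplings with cyclically monotone supports have marginals converging to the law of $X$ and to $\rho$, they converge to the law of $(X,T(X))$.

By uniqueness, $T(Qx)=QT(x)$ a.s. whenever an orthogonal $Q$ preserves both marginals. When second moments are finite, a coupling maximizes the expected inner product if and only if its support is cyclically monotone [21, Theorem 5.10].

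**(F2) Alexandrov's theorem** [21, Theorem 14.25]. At almost every interior point $x$ of its domain, a convex function $\psi$ satisfies
$$\partial\psi(x+h)\subset\nabla\psi(x)+H(x)h+o(\|h\|),$$
with $H(x)$ symmetric and positive semidefinite. The matrix $H$ is the density of the absolutely continuous part of the distributional Hessian.

**(F3) Convergence of cross moments.** Suppose that $(X,Z_k)\overset d\to(X,Z)$, where the law of $X$ is fixed and $\sup_k\mathbb E\|Z_k\|^2<\infty$. Then $\mathbb E[b(X)Z_k]\to\mathbb E[b(X)Z]$ whenever $\mathbb Eb(X)^2<\infty$. For bounded continuous $b$ this follows from uniform integrability, and the general case follows by $L^2$ approximation.

**(F4) Normal limits** [19]. Weak convergence to a nondegenerate normal law is uniform over Borel convex sets.

**(F5) The univariate drift.** Let $\tau=R^{-1}\circ F_V$. On the interval $\{0<F_V<1\}$ it is locally absolutely continuous, with $\tau'=f_V/\kappa(F_V)$. If $V$ has finite Fisher information, then $\tau f_V'$ is integrable and $f_V$ tends to zero at both ends of this interval. Fubini's theorem gives
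$$-\int\tau f_V'=\int\tau'f_V=\mathcal E(V)<\infty.$$

**(F6) Uniform integrability.** Assumption 2.1 makes $\|z\|^2$ uniformly integrable under the $\rho_n$. Hence $\max_j\|h_j\|=o(\sqrt n)$, and
$$\omega(\eta):=\limsup_n\ \max\Big\{\frac1n\sum_j c_j\|h_j\|^2:\ 0\le c_j\le1,\ \frac1n\sum_jc_j\le\eta\Big\}$$
tends to $0$ as $\eta\to0$.

## B Proofs

### B.1 Proof of Theorem 2.1

*Step 1: slicing the inverse map.* Let $\varphi$ be the convex conjugate of $\psi$. Put $Z=T(X)$ and $V=u^\top X$. Write $z=tu+z'$ and $Z=Z_1u+Z'$, with $z'$ and $Z'$ orthogonal to $u$. By the choice of $u$, the variable $Z_1$ has density $r$ and is independent of $Z'$.

The interior $\Omega$ of the support of $\rho$ is the product of an interval and a convex open subset of $u^\perp$. The function $\varphi$ is finite a.e. on $\Omega$, and hence everywhere on $\Omega$ by convexity.

Both $X$ and $Z$ have densities. So by (F2), almost surely $\psi$ has a Hessian $H$ at $X$ and $\varphi$ has a Hessian $K$ at $Z$. Since $y\in\partial\psi(x)$ implies $x\in\partial\varphi(y)$, we have $X=\nabla\varphi(Z)$. Composing the two expansions in (F2) gives $KH=I$.

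Let $q_{z'}(t)$ be the right derivative of $t\mapsto\varphi(tu+z')$, which is nondecreasing in $t$. Almost surely,
$$V=q_{Z'}(Z_1),\qquad D:=q_{Z'}'(Z_1)=u^\top H(X)^{-1}u\in(0,\infty).$$
By Cauchy–Schwarz,
$$\xi^\top H(X)\xi\ge(u^\top\xi)^2/D.\tag{B.1}$$

*Step 2: averaging the slices.* We claim that, for every Borel $w\ge0$,
$$\mathbb E[D\,w(V)]\le\int w(x)\,\kappa(F_V(x))\,dx.\tag{B.2}$$
Let $F(x\mid z')=\mathbb P(q_{z'}(Z_1)\le x)$, so that $\mathbb EF(x\mid Z')=F_V(x)$.

Fix $z'$ and write $q=q_{z'}$. Wherever $q'(t)>0$ we have $F(q(t)\mid z')=R(t)$, and therefore $r(t)=\kappa(F(q(t)\mid z'))$. Also, the image of the measure $q'(t)\,dt$ under $q$ gives each interval at most its length, so it is dominated by Lebesgue measure. It follows that
$$\int q'(t)\,w(q(t))\,r(t)\,dt\le\int w(x)\,\kappa(F(x\mid z'))\,dx.$$
Now average over $Z'$. Since $\kappa$ is concave, $\mathbb E\kappa(F(x\mid Z'))\le\kappa(F_V(x))$. This proves (B.2).

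*Step 3: the inequality.* Let $\tau=R^{-1}\circ F_V$ and $b_k=\tau'1\{\tau'\le k\}$. Then
$$\mathbb Eb_k(V)=\int b_k^2\,\kappa(F_V)\ \uparrow\ \mathcal E(V).$$
Using $1/D\ge2b_k(V)-b_k(V)^2D$ and (B.2), we get $\mathbb E[1/D]\ge\mathbb Eb_k(V)$. Thus $\mathbb E[1/D]\ge\mathcal E(V)$, and (B.1) gives the stated inequality.

*Step 4: equality.* Suppose that $\mathbb E[u^\top H(X)u]=\mathcal E(V)<\infty$. Then $\mathbb E[1/D]=\mathcal E(V)$, and (B.2) gives
$$\mathbb E\frac{(1-\tau'(V)D)^2}{D}=\mathbb E\frac1D-2\mathcal E(V)+\mathbb E[\tau'(V)^2D]\le0.$$
So for almost every $z'$, the nondecreasing function $\tau\circ q_{z'}$ has derivative $1$ a.e. Consequently $\tau(q_{z'}(t))-t$ is nondecreasing in $t$.

Put $\Delta=\tau(V)-Z_1$. Conditioning on $Z'$ and using $\mathbb EZ_1=0$ shows that $\mathbb E[Z_1\Delta]\ge0$. Since $\tau(V)$ also has density $r$,
$$\sigma_r^2=\sigma_r^2+2\mathbb E[Z_1\Delta]+\mathbb E\Delta^2.$$
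Hence $\Delta=0$ and $V=F_V^{-1}(R(Z_1))$ almost surely.

The derivative of $\varphi$ in the direction $u$ therefore depends only on $t$, a.e. on $\Omega$. As $\varphi$ is locally Lipschitz, it splits as $\varphi(z)=\varphi_1(t)+\varphi_2(z')$ on $\Omega$. Then $X=\varphi_1'(Z_1)u+\nabla\varphi_2(Z')$, which gives the independence. ∎

### B.2 Proof of Proposition 2.1

Let $f$ be a $\mathcal G$-symmetric density. Call $g$ a *smooth part* of $f$ if $g$ is $\mathcal G$-invariant, $0\le g\le f$ and $\sqrt g\in H^1$. Then $\nabla g=2\sqrt g\,\nabla\sqrt g$ is integrable and vanishes a.e. on $\{g=0\}$.

For $L\in\mathcal P$, let $\nabla\psi_L$ push the law of $LX$ to $\rho$, and put
$$T_L(x)=\nabla\psi_L(Lx),\qquad C_g(L)=-\int T_L\,\nabla g^\top\,dx.$$
The integral converges by Cauchy–Schwarz. By (F1), $C_g(L)$ commutes with $\mathcal G$. By (F1) and (F3), $\int b\,T_L\,g$ is continuous in $L$ for every $b\in L^2(g)$. In particular, $C_g$ is continuous.

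**Lemma B.1.** *For every smooth part $g$, the matrix $C_g(I)$ is symmetric and $C_g(I)\succeq\int Hg$.*

*Proof.* For large $k$, the function $\psi_k(x)=\inf_y\{\psi(y)+k\|x-y\|\}$ is finite, convex and $k$-Lipschitz. It agrees with $\psi$ near every point of differentiability at which $\|T\|<k$. So, a.e. on $\{f>0\}$, we have $\|\nabla\psi_k\|\le\|T\|$, and the gradient and Hessian of $\psi_k$ eventually equal $T$ and $H$.

For a mollification $\psi_{k,\varepsilon}$ of $\psi_k$, integration by parts gives
$$-\int\nabla\psi_{k,\varepsilon}\nabla g^\top=\int\nabla^2\psi_{k,\varepsilon}\,g,$$
which is a symmetric matrix. Let $\varepsilon\to0$ and then $k\to\infty$. The left side tends to $C_g(I)$ by dominated convergence. Applying (F2) and Fatou's lemma to the quadratic forms on the right gives the lower bound. ∎

**Lemma B.2.** *Let $g$ be a smooth part of $f$. Let $y_1,\dots,y_n\in\mathbb R^p$ and $\ell_1,\dots,\ell_n\in\{0,1\}$ be deterministic arrays such that, weakly,*
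$$\frac1n\sum_i\delta_{y_i}\to f\,dx,\qquad\frac1n\sum_i\ell_i\delta_{y_i}\to g\,dx.$$
*For bounded continuous $b$ and any choice of maximizers in (2.1),*
$$\frac1n\sum_i\ell_i\,\mathbb E_S\big[b(Sy_i)\,S\,U_i(Ly)\big]\to\int b\,T_L\,g,$$
*uniformly for $L$ in compact subsets of $\mathcal P$. The same holds along subsequences.*

*Proof.* The limit is continuous in $L$, so it suffices to treat a sequence $L_n\to L$. Consider the coupling $(SL_ny_J,\,SU_J(L_ny))$. Its marginals converge to the law of $LX$ and to $\rho$.

Any other coupling of these two marginals can be written as $(S'L_ny_{J'},S''h_{J''})$, with $J'$ and $J''$ each uniform. Its expected inner product is at most $\mathbb E\max_{Q\in\mathcal G}(L_ny_{J'})^\top Qh_{J''}$. By Birkhoff's theorem on doubly stochastic matrices, this is at most $1/n$ times the maximum in (2.1). Our coupling attains that value, so it is optimal.

By (F1), and because $L_n$ commutes with $\mathcal G$,
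$$(Sy_J,\,SU_J(L_ny))\overset d\to(X,T_L(X)).$$
Now restrict the laws on the left to the event $\{\ell_J=1\}$. Every weak limit point of the restricted measures is dominated by the law of $(X,T_L(X))$, so it is carried by the graph of $T_L$. Its first marginal is $g\,dx$, and this determines it. Uniform integrability finishes the proof. ∎

The next lemma treats arbitrary vanishing shifts, contiguous or not. Fix a smooth part $g$ and positive numbers $t_n\to0$. Let $(X_i^0,B_i)$ be i.i.d., with $B_i\in\{0,1\}$ and
$$\mathbb P(X_i^0\in dx,B_i=1)=g\,dx,\qquad\mathbb P(X_i^0\in dx,B_i=0)=(f-g)\,dx.$$
Put $X_i=X_i^0+t_n\xi$ and $Y_i=\Gamma_iX_i$, with independent uniform $\Gamma_i\in\mathcal G$. Let $\mathcal F_n$ be generated by the pairs $(Y_i,B_i)$.

Let $L_n$ be $\mathcal F_n$-measurable, taking finitely many values in $\mathcal P$ for each $n$. Define
$$M_n^\ell=\mathbb E\Big[n^{-1/2}\sum_{i:B_i=\ell}U_i(L_n\mathbf X)\,\Big|\,\mathcal F_n\Big],\qquad M_n=M_n^0+M_n^1.$$

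**Lemma B.3.**

1. *The conditional law of $W_n(L_n\mathbf X)-M_n$ given $\mathcal F_n$ converges in probability to $N(0,\sigma_r^2I)$.*
2. *$M_n^1/(\sqrt n\,t_n)=O_P(1)$.*
3. *If $L_n$ and $L_n^{-1}$ are $O_P(1)$, then $M_n^1/(\sqrt n\,t_n)-C_g(L_n)\xi=o_P(1)$.*

*Proof.* Let $g_n^1=g(\cdot-t_n\xi)$ and $g_n^0=(f-g)(\cdot-t_n\xi)$, and let $\bar g_n^\ell(x)=\mathbb E_Sg_n^\ell(Sx)$. The joint density of $(B_i,Y_i,\Gamma_i^\top)$ at $(\ell,y,Q)$ is $g_n^\ell(Qy)$. Hence, given $\mathcal F_n$, the matrices $\Gamma_i^\top$ are independent, with Haar densities
$$w_i(Q)=g_n^{B_i}(QY_i)/\bar g_n^{B_i}(Y_i).$$
By (2.2),
$$U_i(L_n\mathbf X)=\Gamma_i^\top U_i',\qquad U_i':=U_i(L_n\mathbf Y).\tag{B.3}$$
The $U_i'$ are $\mathcal F_n$-measurable, and their norms are a permutation of the $\|h_j\|$.

Put $d_i=\mathbb E_S(\sqrt{w_i(S)}-1)^2\le2$. Then $\mathbb E_S|w_i(S)-1|\le2\sqrt{d_i}$, and
$$\mathbb E[d_i1\{B_i=\ell\}]=\Big\|\sqrt{g_n^\ell}-\sqrt{\bar g_n^\ell}\Big\|_{L^2}^2\to0,\tag{B.4}$$
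by the continuity of translations in $L^1$. Together with (F6), this gives
$$\frac1n\sum_i\|U_i'\|^2\sqrt{d_i}=o_P(1).\tag{B.5}$$

*Part 1.* Since $\mathbb ES=0$, the conditional covariance of $W_n(L_n\mathbf X)$ differs from
$$\frac1n\sum_i\mathbb E_S[SU_i'U_i'^\top S^\top]=\int zz^\top d\rho_n\to\sigma_r^2I$$
by at most a constant times the left side of (B.5). The summands are conditionally independent, and they are uniformly $o(1)$ by (F6). Lindeberg's theorem gives the claim.

*An expansion.* Let $\gamma=-\xi^\top\nabla\sqrt g$. Then $\sqrt{g_n^1}=\sqrt g+t_n\gamma+o(t_n)$ in $L^2$. Also $\mathbb E_S\gamma(Sx)=0$ a.e., because $\nabla\sqrt g$ is equivariant and $\mathbb ES=0$. Taking the $L^2$ norm over $S$, we obtain, in $L^2(dx)$,
$$\sqrt{\bar g_n^1(x)}=\big(g(x)+t_n^2\,\mathbb E_S\gamma(Sx)^2\big)^{1/2}+o(t_n)=\sqrt{g(x)}+o(t_n).$$
The last step uses dominated convergence and the fact that $\gamma=0$ a.e. on $\{g=0\}$. With $b_0=-\xi^\top\nabla g/g\in L^2(g)$, it follows that
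$$\frac2{t_n}\Big(\sqrt{g_n^1}-\sqrt{\bar g_n^1}\Big)\to b_0\sqrt g\quad\text{in }L^2.\tag{B.6}$$
In particular, the identity in (B.4) gives $n^{-1}\sum_iB_id_i=O_P(t_n^2)$.

*Part 2.* We have
$$\frac{M_n^1}{\sqrt n\,t_n}=\frac1n\sum_iB_i\,\mathbb E_S\Big[\frac{w_i(S)-1}{t_n}\,SU_i'\Big].\tag{B.7}$$
Its norm is at most $2(nt_n)^{-1}\sum_iB_i\sqrt{d_i}\,\|U_i'\|$, which is $O_P(1)$ by Cauchy–Schwarz.

*Part 3.* For bounded continuous $b$, substitute into (B.7) the decomposition
$$\frac{w_i-1}{t_n}=b(SY_i)+\Big[\frac{2(\sqrt{w_i}-1)}{t_n}-b(SY_i)\Big]+\frac{(\sqrt{w_i}-1)^2}{t_n}.$$
We bound the three contributions in turn.

- The two empirical measures in Lemma B.2, formed from the $(Y_i,B_i)$, converge in probability. Passing to almost surely convergent subsequences shows that the first term contributes $\int bT_{L_n}g+o_P(1)$.
- By Cauchy–Schwarz and (B.6), the expected norm of the second contribution has upper limit at most $\sqrt p\,\sigma_r\|b-b_0\|_{L^2(g)}$.
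- By (B.5), the norm of the third contribution is at most
$$\Big(\frac1n\sum_i\|U_i'\|^2d_i\Big)^{1/2}\Big(\frac1{nt_n^2}\sum_iB_id_i\Big)^{1/2}=o_P(1).$$

Finally, $\|\int bT_Lg-C_g(L)\xi\|\le\sqrt p\,\sigma_r\|b-b_0\|_{L^2(g)}$ for every $L$. Letting $b\to b_0$ in $L^2(g)$ completes the proof. ∎

Proposition 2.1 follows from Lemmas B.1 and B.3 with $g=f$, $L_n=I$ and $t_n=n^{-1/2}$, since $C_f(I)=A$. ∎

### B.3 Proof of Theorem 3.1 and Corollary 3.1

Both $f$ and $\rho$ are sign symmetric, so $T$ and $s$ are equivariant under sign changes. Thus $A$ commutes with all sign changes and is diagonal. Proposition 2.1 and Theorem 2.1 give
$$\infty>a_j\ge\mathbb EH_{jj}(X)\ge\mathcal E_j.$$
If $a_j=\mathcal E_j$, the independence follows from Theorem 2.1.

Conversely, suppose that the $j$th coordinate is independent of the others, with distribution function $F_j$. The uniqueness in (F1) gives $T_j(x)=R^{-1}(F_j(x_j))$, and then (F5) gives $a_j=\mathcal E_j$.

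For the corollary, note that $\Sigma$ is diagonal. Hotelling's noncentrality is therefore $\sum_j\xi_j^2/\Sigma_{jj}$, and we apply (2.4) term by term. For the Gaussian ERD, replacing $X$ by $OX$ with $O$ orthogonal replaces $A$ by $OAO^\top$. So any orthonormal basis may be used. ∎

### B.4 Proof of Theorem 3.2

Under $\mathrm H_0$, the $\Gamma_i^\top$ are i.i.d. uniform and independent of $\mathbf Y$. Since $\hat L$ is a function of $\mathbf Y$, part 1 follows from (B.3) by conditioning on $\mathbf Y$. Part 4 follows from (2.4) on taking $v=\Sigma^{-1}\xi$.

For parts 2 and 3, write $C=C_f$ and $A_L=C(L)L^{-1}$. The score of $LX$ at $Lx$ is $L^{-1}s(x)$, so $A_L$ is the matrix $A$ of the vector $LX$. By Proposition 2.1 and Theorem 2.1, $A_L$ is symmetric positive definite and
$$u^\top A_Lu\ge\mathcal E(Lu)\quad\text{for all unit vectors }u.\tag{B.8}$$

*Step 1: the equation $C(L)=L$ has a solution.* Let $m>0$ be the smallest median of $\|X\|$. For a unit vector $u$, the variable $u^\top X$ lies in $[-m,m]$ with probability at least $1/2$. By Cauchy–Schwarz, the square of its density has integral at least $1/(8m)$. Since $\kappa\le(2\pi)^{-1/2}$,
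$$\mathcal E(u)\ge c:=\frac{\sqrt{2\pi}}{8m}>\frac{0.3}{m}.$$

Let $\mathcal I=\mathbb E[s(X)s(X)^\top]$. As $T_L(X)\sim N(0,I)$, Cauchy–Schwarz gives $C(L)^\top C(L)\preceq\mathcal I$. Let $\theta(t)=\max(c,\sqrt t)$ act on positive semidefinite matrices through their eigenvalues. The continuous map $L\mapsto\theta(C(L)^\top C(L))$ sends the compact convex set
$$\{L\in\mathcal P:\ cI\preceq L\preceq\theta(\|\mathcal I\|)I\}$$
into itself. By Brouwer's theorem it has a fixed point $L_*$.

The matrix $L_*$ is a function of $C(L_*)^\top C(L_*)=L_*A_{L_*}^2L_*$, so it commutes with that matrix. Hence it commutes with $A_{L_*}^2$, and so with $A_{L_*}$.

Let $u$ be a common unit eigenvector, with $L_*u=lu$ and $A_{L_*}u=au$. The fixed-point equation reads $l=\max(c,al)$. By (B.8),
$$al\ge l\,\mathcal E(lu)=\mathcal E(u)\ge c.$$
Thus $l=al$ and $a=1$. Such eigenvectors form a basis, so $C(L_*)=L_*$, with $L_*\succeq cI$. We will not need uniqueness of the solution.

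*Step 2: estimating $C$.* Suppose for now that $\xi=0$, so that the $Y_i$ are i.i.d. with density $f$. Fix $j$. Apply the setting of Lemma B.3 with $X_i^0=Y_i$, $g=f$, $t_n=\delta_n$, shift direction $e_j$, and fresh uniform matrices. Denote the resulting $\sigma$-field by $\mathcal F_n'$.

For $L\in\mathcal L_n$, let $M_n(L)$ be the conditional mean of $W_n(L(\mathbf Y+\delta_ne_j))$ given $\mathcal F_n'$. By (B.3), this statistic is conditionally a sum of independent vectors with norms $\|h_i\|/\sqrt n$. Hoeffding's inequality and a union bound give
$$\max_{L\in\mathcal L_n}\big\|W_n(L(\mathbf Y+\delta_ne_j))-M_n(L)\big\|=O_P\Big(\sqrt{\log(2|\mathcal L_n|)}\Big)=o_P(\sqrt n\,\delta_n).$$

Let $\mathcal K\subset\mathcal P$ be compact. Apply part 2 of Lemma B.3 at the element of $\mathcal L_n$ that maximizes $\|M_n(L)\|$. Apply part 3 at the element of $\mathcal L_n\cap\mathcal K$ that maximizes the error there. Both choices are $\mathcal F_n'$-measurable. We obtain
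$$\max_{L\in\mathcal L_n}\|\hat C_n(L)\|=O_P(1),\qquad\max_{L\in\mathcal L_n\cap\mathcal K}\|\hat C_n(L)-C(L)\|=o_P(1).\tag{B.9}$$

*Step 3: the selected matrix.* We have $\hat m=O_P(1)$ and $\mathbb P(\hat m\ge0.9m)\to1$. On the latter event, $(4\hat m)^{-1}<0.3/m<c$. So any fixed $L\in\bigcup_n\mathcal L_n$ close enough to $L_*$ is a candidate in Definition 3.1 with probability tending to one.

By (B.9), the continuity of $C$ and the density of $\bigcup_n\mathcal L_n$,
$$\|\hat C_n(\hat L)-\hat L\|=o_P(1).$$
The first bound in (B.9) now gives $\hat L=O_P(1)$, and the constraint in Definition 3.1 gives $\hat L^{-1}=O_P(1)$. The second bound in (B.9) then yields
$$\hat L=O_P(1),\qquad\hat L^{-1}=O_P(1),\qquad A_{\hat L}=I+o_P(1).\tag{B.10}$$

Since $f$ has finite Fisher information, the alternatives (2.3) are contiguous to the null [20, Theorem 7.2 and Example 6.5]. The matrices $\Gamma_i$ have the same law under both. Hence (B.10) holds under (2.3) for every $\xi$.

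*Step 4: conclusion.* Apply (B.8) with $L=\hat L$ and $u=\hat L^{-1}v/\|\hat L^{-1}v\|$. Simultaneously for all $v\ne0$,
$$\|\hat L^{-1}v\|\,\mathcal E(v)\le\|A_{\hat L}\|=1+o_P(1).\tag{B.11}$$
Since $|v^\top\xi|\le\|\hat L^{-1}v\|\,\|\hat L\xi\|$, this gives $\|\hat L\xi\|^2\ge\lambda_*(\xi)-o_P(1)$.

Finally, apply Lemma B.3 with $g=f$, $t_n=n^{-1/2}$ and $L_n=\hat L$. By (B.10), the conditional law of $W_n^*-\hat L\xi$ given $\mathbf Y$ converges in probability to $N(0,I)$.

By (F4) applied to balls, the power equals $\mathbb E\,\Pi(\|\hat L\xi\|^2)+o(1)$, which proves part 2. Part 3 follows from (F4) applied to half-spaces, together with (B.11). ∎

### B.5 Proof of Theorem 3.3

*Step 1: approximation from below.* There are smooth parts $g_k$ with $g_k\uparrow f$ a.e. If $f$ has finite Fisher information, take $g_k=f$.

If $f$ is lower semicontinuous, then $\sqrt f$ is an increasing limit of nonnegative, compactly supported Lipschitz functions $\phi_k$. Take $g_k(x)=\mathbb E_S\phi_k(Sx)^2$. Then $\sqrt{g_k}$ is again Lipschitz with compact support.

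Fix $g=g_k$ and put $\eta_k=\int(f-g_k)$. We work in the setting of Lemma B.3 with $L_n=I$ and $t_n=n^{-1/2}$. By part 1 of that lemma and (F4),
$$\beta_n=\mathbb E\,\Pi(\|M_n\|^2/\sigma_r^2)+o(1).\tag{B.12}$$

Let $\zeta$ range over the nonzero vectors $\xi_je_j$ in case 1, and let $\zeta=\xi$ in case 2. In case 1 the matrix $C_g(I)$ is diagonal. So in both cases $\zeta^\top C_g(I)\xi=\zeta^\top C_g(I)\zeta$. Lemmas B.1 and B.3 therefore give
$$\zeta^\top M_n^1\ge\int\zeta^\top H\zeta\,g_k-o_P(1).\tag{B.13}$$

*Step 2: the remaining observations.* Remove the shift $\zeta/\sqrt n$ from the observations with $B_i=0$. That is, put $\tilde X_i=X_i-(1-B_i)\zeta/\sqrt n$ and $\tilde U_i=U_i(\tilde{\mathbf X})$. The monotonicity in (2.2) gives
$$\frac1{\sqrt n}\sum_{B_i=0}\zeta^\top U_i(\mathbf X)\ \ge\ N_n:=\frac1{\sqrt n}\sum_{B_i=0}\zeta^\top\tilde U_i.$$

Given the labels $B_i$, the terms of $N_n$ are orthogonal in $L^2$. To see this, fix $i$ with $B_i=0$.

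- In case 2, replacing $\tilde X_i$ by $S\tilde X_i$ preserves the joint law. By (2.2) it replaces $\tilde U_i$ by $S\tilde U_i$ and leaves the other signed-ranks unchanged. Now use $\mathbb ES=0$.
- In case 1, reflecting the $j$th coordinate of $\tilde X_i$ preserves the joint law. It changes the sign of $\zeta^\top\tilde U_i$ and of no other term.

By (F6), we conclude that
$$\zeta^\top M_n^0\ge\mathbb E[N_n\mid\mathcal F_n],\qquad\limsup_n\mathbb EN_n^2\le\|\zeta\|^2\omega(2\eta_k).\tag{B.14}$$

*Step 3: passing to the limit.* Choose numbers $0<\gamma_\zeta<\gamma_\zeta'<\|\zeta\|^2\mathcal E(\zeta/\|\zeta\|)$. By Theorem 2.1 and monotone convergence, the integral in (B.13) exceeds $\gamma_\zeta'$ for large $k$. Then (B.13), (B.14) and Chebyshev's inequality give
$$\limsup_n\mathbb P(\zeta^\top M_n<\gamma_\zeta)\le\frac{\|\zeta\|^2\omega(2\eta_k)}{(\gamma_\zeta'-\gamma_\zeta)^2}.$$
The right side tends to $0$ as $k\to\infty$.

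The vectors $\zeta$ are mutually orthogonal, and $\beta_n$ does not depend on $k$. So (B.12) yields
$$\liminf_n\beta_n\ge\Pi\Big(\sigma_r^{-2}\sum_\zeta\gamma_\zeta^2/\|\zeta\|^2\Big).$$
Now let $\gamma_\zeta\uparrow\|\zeta\|^2\mathcal E(\zeta/\|\zeta\|)$. ∎

### B.6 Proof of Proposition 3.1

**Part 1.** We first find two symmetric densities at which $\mathcal E$ fails to be convex.

The derivative $\kappa'=(r'/r)\circ R^{-1}$ is odd about $1/2$ and vanishes there. If $\kappa$ were concave on $(1/2,1)$, then $\kappa'$ would be nonincreasing on $(0,1)$, and $r$ would be log-concave. So there are $t_1,t_2\in(1/2,1)$, with midpoint $\bar t$, such that
$$\kappa(\bar t)<\bar\kappa:=\tfrac12\big(\kappa(t_1)+\kappa(t_2)\big).$$

Let $\chi$ be a symmetric density, compactly supported in $(-1,1)$, with smooth square root. For small $\eta,\varepsilon>0$ and $k=1,2$, define the densities
$$f_k(x)=(2t_k-1)\chi(x)+\frac{\eta\kappa(t_k)}\varepsilon\,\chi\Big(\frac{|x|-2}\varepsilon\Big)+\big(1-t_k-\eta\kappa(t_k)\big)\chi(|x|-4).$$
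The first and last terms contribute to $\mathcal E(f_k)$ an amount that is finite by (F5) and does not depend on $\varepsilon$. On the spike at $2$, the distribution function equals $t_k+O(\eta)$. Therefore
$$\lim_{\eta\to0}\lim_{\varepsilon\to0}\frac{\varepsilon\,\mathcal E(f_k)}{2\eta^2\int\chi^2}=\kappa(t_k).$$
The corresponding limit for $(f_1+f_2)/2$ is $\bar\kappa^2/\kappa(\bar t)>\bar\kappa$. So we may fix $\eta$ and $\varepsilon$ with
$$\tfrac12\big(\mathcal E(f_1)+\mathcal E(f_2)\big)<\mathcal E\big(\tfrac12(f_1+f_2)\big).\tag{B.15}$$

Let $V=(V_1,V_2)$ have density $\frac12f_1(v_1)\chi(v_2)+\frac14f_2(v_1)\chi(|v_2|-2)$. Put $X=(V_1,KV_2)$ and $Z^K=T(X)$. The law of $X$ is sign symmetric with finite Fisher information, and $\mathcal E_1$ equals the right side of (B.15) for every $K>0$.

We identify the limit of $Z^K$ as $K\to\infty$ by the argument of [3]. Define $Z^*\sim\rho$ as follows: $Z_2^*$ is the increasing transport of $V_2$ to $r$, and $Z_1^*$ is the increasing transport of $V_1$ to $r$ conditionally on $V_2$. Optimality gives
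$$\mathbb E[V_1Z_1^K]+K\,\mathbb E[V_2Z_2^K]\ge\mathbb E[V_1Z_1^*]+K\,\mathbb E[V_2Z_2^*],\qquad\mathbb E[V_2Z_2^K]\le\mathbb E[V_2Z_2^*].$$
Hence any weak limit point $(V,Z)$ of $(V,Z^K)$ satisfies
$$\mathbb E[V_2Z_2]=\mathbb E[V_2Z_2^*],\qquad\mathbb E[V_1Z_1]\ge\mathbb E[V_1Z_1^*].$$
The first relation forces $Z_2=Z_2^*$. Then $V_2$ is a.s. a function of $Z_2$, so $Z_1$ has density $r$ given $V_2$. The second relation now forces $Z_1=Z_1^*$.

As a function of $V$, the score $s_1(X)$ does not depend on $K$. By (F3) and (F5), $a_1$ converges to the left side of (B.15). Thus $a_1<\mathcal E_1$ for large $K$.

**Part 2.** Let $\Lambda$ be positive definite, let $w^\top\Lambda^{-1}w=1$, and let $0\le a<1$. For $Z\sim N(0,I)$ put
$$X=\Psi_k(Z),\qquad\Psi_k(z)=\Lambda z+\frac ak\sin(kw^\top z)\,w.$$
The map $\Psi_k$ is odd, and its Jacobian $\Lambda+a\cos(kw^\top z)ww^\top\succeq(1-a)\Lambda$ is symmetric. So $T=\Psi_k^{-1}$, and $T$ has bounded first and second derivatives. The density of $X$ is therefore centrally symmetric with finite Fisher information, and integration by parts gives $A=\mathbb E\nabla T(X)$.

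The Sherman–Morrison formula gives
$$A=\Lambda^{-1}+\Big(\mathbb E\frac1{1+a\cos(kw^\top Z)}-1\Big)\Lambda^{-1}ww^\top\Lambda^{-1}.$$
As $k\to\infty$, the scalar in parentheses tends to $(1-a^2)^{-1/2}-1$, and $\Sigma\to\Lambda^2$. By choosing $a$ and $w$, we can therefore arrange that $A\to\Lambda^{-1}+yy^\top$ for any prescribed $y\in\mathbb R^2$.

Take $\Lambda^{-1}=\operatorname{diag}(1,N^2)$ and $\xi=(N,1)^\top/\sqrt{N^2+1}$. Put $b=\xi^\top\Lambda^{-1}\xi$ and $y=(2b\xi-\Lambda^{-1}\xi)/\sqrt b$. Then $A\xi\to2b\xi$, and by part 4 of Theorem 3.2,
$$\frac{\|A\xi\|^2}{\lambda_*(\xi)}\le\frac{\|A\xi\|^2}{\xi^\top\Sigma^{-1}\xi}\to\frac{16N^2}{(N^2+1)^2}.$$
Fix $N$ and $k$ so that the left side is below $\varepsilon$, and call the resulting density $f$.

It remains to make the covariance a multiple of $I$. Let $K>\|\Sigma\|$, and let $\phi_\eta$ be the density of $N\big(0,(KI-(1-\eta)\Sigma)/\eta\big)$. The mixture $f_\eta=(1-\eta)f+\eta\phi_\eta$ has covariance $KI$ and finite Fisher information. Writing $T_\eta$ for its transport map, its matrix $A$ equals
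$$-(1-\eta)\int T_\eta\nabla f^\top-\eta\int T_\eta\nabla\phi_\eta^\top.$$

Let $\eta\to0$. Since $\eta\int\|T_\eta\|^2\phi_\eta\le2$, the second term tends to zero by Cauchy–Schwarz. By (F1) and $\|f_\eta-f\|_{L^1}\to0$, we have $(X,T_\eta(X))\overset d\to(X,T(X))$ for $X\sim f$. Also $\int\|T_\eta\|^2f\le2/(1-\eta)$. So by (F3), the first term tends to the matrix $A$ of $f$.

By Fatou's lemma, the lower limit of each $\mathcal E(v)$ under $f_\eta$ is at least its value under $f$. The same is then true of $\lambda_*(\xi)$. Hence $\|A\xi\|^2<\varepsilon\lambda_*(\xi)$ holds for $f_\eta$ when $\eta$ is small. Rescaling the data by $K^{-1/2}$ preserves this inequality and makes the covariance $I$. ∎

## References

1. Bickel, P. J. (1965). On some asymptotically nonparametric competitors of Hotelling's $T^2$. *Ann. Math. Statist.* 36, 160–173.
2. Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. *Ann. Probab.* 24, 35–48.
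3. Carlier, G., Galichon, A. and Santambrogio, F. (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.* 41, 2554–2576.
4. Cassart, D., Hallin, M. and Paindaveine, D. (2010). On the estimation of cross-information quantities in rank-based inference. ECARES working paper 2010-010.
5. Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.
6. Collins, J. R. (1983). On the minimax property for R-estimators of location. *Ann. Statist.* 11, 1190–1195.
7. Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
8. Ding, Y., Jiang, Y., Li, R. and Xue, L. (2026). Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467.
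9. Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* 39, 2128–2130.
10. Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49, 1139–1165.
11. Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. *Ann. Statist.* 30, 1103–1133.
12. Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27, 324–335.
13. Huang, Z. and Sen, B. (2023). Multivariate symmetry: distribution-free testing via optimal transport. arXiv:2305.01839.
14. Huang, Z. and Sen, B. (2025). Multivariate distribution-free nonparametric testing: generalizing Wilcoxon's tests via optimal transport. arXiv:2503.12236.
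15. Kipp, C. and Milman, E. (2026). A simple proof of the Slicing Theorem via Gaussian transport. arXiv:2611.41211.
16. McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 309–323.
17. Puri, M. L. and Sen, P. K. (1971). *Nonparametric Methods in Multivariate Analysis.* Wiley.
18. Randles, R. H. (2000). A simpler, affine-invariant, multivariate, distribution-free sign test. *J. Amer. Statist. Assoc.* 95, 1263–1268.
19. Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33, 659–680.
20. van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
21. Villani, C. (2009). *Optimal Transport: Old and New.* Springer.
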